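\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Kp}{K_{\mathrm{POD}}}
\newcommand{\Kb}{K_{\mathrm{bulk}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp bounds for batch greedy algorithms]{Batch greedy algorithms in
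reduced basis methods: Sharp constants for algebraic rates and a provable
parallel speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 65N15, 65Y05, 68W20}

\begin{abstract}
A batch greedy algorithm computes in parallel the $b$ snapshots with the largest
error surrogates and filters them by a bulk criterion or by a Proper Orthogonal
Decomposition (POD) with threshold $\lambda$. For compact subsets of a Hilbert
space with Kolmogorov widths of order $n^{-\alpha}$, Reich, Urban and Vorloeper
bounded the error of the POD version by a multiple of
$\gamma^{-2}\lambda^{-2}b^{3/2}n^{-\alpha}$, where $\gamma$ is the weakness
parameter. We show that the worst-case constant in front of $n^{-\alpha}$ is
\[
 \gamma^{-1}\max\{1,\lambda\sqrt b\}\,
 \min\{b^\alpha,\lambda^{-2\alpha/(2\alpha+1)}\}
\]
for all $b$ and all $\lambda\in[0,1]$, up to factors depending only on $\alpha$.
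For the bulk version it is $\gamma^{-1}\min\{b^\alpha,\lambda^{-1}\}$.

In the worst case, neither version saves iterations. For a training set of size
$M$, we prove that a randomized batch does: it reaches the accuracy $\eps$ with
$O(N)$ basis functions, $N\asymp(\gamma\eps)^{-1/\alpha}$, in an expected number
of $O(1+N/b+\ln M)$ iterations. For $M\ge N^2$, its worst-case iteration count
has optimal order among all methods that access the problem only through
snapshots and surrogate values.
\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

In the reduced basis method, the solutions of a parameterized partial
differential equation are approximated in a space built from a few detailed
solutions, the \emph{snapshots}. The weak greedy algorithm selects them one at a
time by maximizing an error surrogate. In a Hilbert space, its error $\sigma_n$
in dimension $n$ inherits any algebraic decay $n^{-\alpha}$ of the Kolmogorov
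widths, \cite{BCDDPW,DPW}. Later work extends this to regularly varying rates
\cite{NPU}, to entropy numbers \cite{LS}, and to singular values of matrices
\cite{Gilles}. The bounds in the last two papers are linear in $\gamma^{-1}$,
where $\gamma$ is the weakness parameter.

To use parallel hardware, Reich, Urban and Vorloeper \cite{RUV} compute in each
iteration the $b$ snapshots with the largest surrogates. This \emph{batch} is
filtered by a bulk criterion or by a POD, both with a threshold $\lambda$. For
$\lambda>0$ and widths of order $n^{-\alpha}$, their main result
\cite[Thm.~3.4]{RUV} bounds the error of the POD version by a multiple of
$\gamma^{-2}\lambda^{-2}b^{3/2}n^{-\alpha}$. For the bulk version, the factor
$b^{3/2}$ is absent. These estimates leave open how much accuracy is really lost
by working with batches, and they do not show that a batch saves iterations. We
answer both questions for algebraically decaying widths in a real Hilbert space.

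First, we prove $\sigma_n\le C_\alpha\gamma^{-1}Kn^{-\alpha}$ for the two
algorithms of \cite{RUV} and all $\lambda\in[0,1]$, where $K$ is
\begin{equation}\label{eq:K}
 \Kp:=\max\{1,\lambda\sqrt b\}\,\min\{b^\alpha,\lambda^{-\frac{2\alpha}{2\alpha+1}}\}
 \quad\text{or}\quad
 \Kb:=\min\{b^\alpha,\lambda^{-1}\},
\end{equation}
respectively (Theorems \ref{th:pod} and \ref{th:bulk}). For every choice of $b$,
$\lambda$, $\gamma$ and all large $n$, these bounds are attained up to a factor
depending only on $\alpha$, by a set that depends on $n$ (Theorem
\ref{th:sharp}). For instance, if $\alpha=1$, $b=30$ and $\lambda=10^{-3}$, then
$\lambda^{-2}b^{3/2}\approx1.6\cdot10^8$, whereas $\Kp=30$.

Second, we count iterations. In terms of the iteration number $\ell$, the
worst-case error of both algorithms is no better than $\ell^{-\alpha}$, whatever
the batch size. We therefore draw the batch at random from those parameters of a
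training set of size $M$ whose surrogate still exceeds the tolerance. For
$\ell\ge2(1+\ln M)$ and a suitable tolerance, this gives the error
$C_\alpha\gamma^{-1}(b\ell)^{-\alpha}$ within an expected number of $\ell$
iterations (Corollary \ref{cor:speedup}). More precisely, if
$N\approx(\gamma\eps)^{-1/\alpha}$ and $M\ge N^2$, then the worst-case expected
number of iterations needed for the accuracy $\eps$ is of order
\begin{equation}\label{eq:Psi}
 \Psi(N):=\min\Bigl\{N,\ 1+\frac Nb+\frac{\ln M}{\ln(\ee+b\ln M/N)}\Bigr\}.
\end{equation}
This holds for the randomized algorithm, and no method that uses only snapshots
and surrogate values achieves a smaller order. For $M\ge bN$, deterministic
methods of this kind need $N$ iterations (Theorem \ref{th:lower}).

Our proofs use several known ideas. Estimating greedy errors by volumes goes
back to \cite{DPW,LS}, and the use of geometric means of singular values follows
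\cite{Gilles}. The POD version is related to the POD-Greedy method
\cite{Haasdonk,LW}. There, a batch is one time trajectory and its error is
measured in the mean over time, whereas here every single snapshot has to be
approximated. Removing converged parameters from a training set appears in
\cite{HSZ}. Sampling among the items that are not yet covered is the principle
behind Clarkson's algorithms \cite{Clarkson} and adaptive sequencing \cite{BRS},
and blocks of random pivots are thinned by rejection in \cite{ETW}. The result
closest to our randomized algorithm is that of Chierichetti et al.\
\cite[Thm.~7]{CGKLPW}. Using batches of $2k$ columns, they select $O(k\log M)$
out of $M$ columns in $O(\log M)$ rounds and lose a factor $O(k)$ against the
best rank-$k$ error. Our bounds hold for every batch size, and the dimension of
the reduced space is bounded independently of $M$. The random partition in our
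lower bound is in the spirit of \cite{KUW}.

Section \ref{Sec:Greedy} describes the three algorithms. Section
\ref{Sec:Analysis} contains the error analysis for the POD and bulk versions and
the examples showing sharpness. Section \ref{Sec:Iter} is devoted to the number
of iterations.

\section{Greedy algorithms}\label{Sec:Greedy}

Let $X$ be a real Hilbert space and let $\cF\subset X$ be the compact set of
snapshots. As in any implementation, snapshots are labeled by their parameters,
and snapshots with different labels count as different elements of $\cF$ even if
they coincide in $X$. We write $P_V$ for the orthogonal projector onto a
finite-dimensional subspace $V$. Negative powers of $0$ are $\infty$.

\subsection{The Kolmogorov \emph{n}-width and the surrogate}
The error of a subspace and the Kolmogorov widths are
\[
 \sigma(V):=\max_{f\in\cF}\dist(f,V),\qquad d_m:=\inf_{\dim Y\le m}\sigma(Y).
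\]
For $\alpha>0$, we express algebraic decay by
\begin{equation}\label{eq:W}
 d_m\le(m+1)^{-\alpha}\qquad\text{for all }m\in\N_0.
\end{equation}
The assumptions $d_0\le1$, $d_m\le C_0m^{-\alpha}$ of \cite{RUV} give
\eqref{eq:W} after dividing $\cF$ by $\max\{1,2^\alpha C_0\}$. The surrogate
$r_V(f)$ is available without computing $f$. We normalize it so that, for a
fixed $\gamma\in(0,1]$,
\begin{equation}\label{eq:surr}
 \gamma\,r_V(f)\le\dist(f,V)\le r_V(f)\qquad\text{for all }f\in\cF\text{ and all }V.
\end{equation}

The space at the start of iteration $\ell=0,1,\dots$ is $U_\ell$, with
$U_0=\{0\}$ and $i(\ell):=\dim U_\ell$. This iteration adds $b_\ell$ basis
functions. The first $n$ basis functions span $V_n$, and $\sigma_n:=\sigma(V_n)$.
If the error vanishes, the algorithm stops and all later errors are set to zero.

\subsection{The batch greedy algorithm with bulk criterion}
In both algorithms of \cite{RUV}, the batch $\cB_\ell$ consists of $b$ elements
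of $\cF$ with the largest values of $r_{U_\ell}$. As there, we assume that such
elements exist. By \eqref{eq:surr},
\begin{align}
 \max_{f\in\cB_\ell}\dist(f,U_\ell)&\ge\gamma\,\sigma(U_\ell),\label{eq:B1}\\
 \dist(f,U_\ell)&\ge\gamma\dist(g,U_\ell)
 \quad\text{for }f\in\cB_\ell,\ g\in\cF\setminus\cB_\ell.\label{eq:B2}
\end{align}
Algorithm \ref{alg:bulk} shows the bulk version. It satisfies $1\le b_\ell\le b$.

\begin{algorithm}[H]
\caption{Batch greedy with bulk criterion \cite{RUV}, iteration $\ell$}\label{alg:bulk}
\begin{algorithmic}[1]
\State Compute the snapshots in $\cB_\ell$ in parallel and set $V:=U_\ell$.
\While{a maximizer $f$ of $r_V$ on $\cB_\ell$ has $r_V(f)>0$ and
 $r_V(f)\ge\lambda\max_{\cF}r_V$}
 \State $V:=V+\spann\{f\}$
\EndWhile
\State $U_{\ell+1}:=V$
\end{algorithmic}
\end{algorithm}

\subsection{The batch greedy algorithm with POD}
Let $F_\ell:\R^b\to X$ be the operator whose columns are the elements of
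$\cB_\ell$, and let $E_\ell:=(I-P_{U_\ell})F_\ell$. We write its singular value
decomposition as $E_\ell\omega_{\ell,k}=\theta_{\ell,k}\varphi_{\ell,k}$,
$0\le k<b$, where the $\omega_{\ell,k}$ form an orthonormal basis of $\R^b$ and
\[
 t_\ell:=\theta_{\ell,0}\ge\dots\ge\theta_{\ell,b-1}\ge\theta_{\ell,b}:=0 .
\]

\begin{algorithm}[H]
\caption{Batch greedy with POD \cite{RUV}, iteration $\ell$}\label{alg:pod}
\begin{algorithmic}[1]
\State Compute the snapshots in $\cB_\ell$ in parallel and decompose $E_\ell$.
\State Let $b_\ell$ be the number of $k$ with $\theta_{\ell,k}>0$ and
 $\theta_{\ell,k}\ge\lambda t_\ell$.
\State Obtain $U_{\ell+1}$ by adding
 $\varphi_{\ell,0},\dots,\varphi_{\ell,b_\ell-1}$ to $U_\ell$, in this order.
\end{algorithmic}
\end{algorithm}

The POD modes need not belong to $\cF$, so the widths do not control them
directly. We work instead with the unprojected vectors
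$g_{\ell,k}:=F_\ell\omega_{\ell,k}$.

\begin{lemma}\label{La:pod}
Algorithm \ref{alg:pod} has the following properties.
\begin{enumerate}
\item[(i)] $t_\ell\ge\gamma\sigma(U_\ell)$.
\item[(ii)] For $f\in\cB_\ell$ and $0\le k\le b_\ell$, we have
 $\dist(f,V_{i(\ell)+k})\le\theta_{\ell,k}$. In particular,
 $\dist(f,U_{\ell+1})\le\lambda t_\ell$.
\item[(iii)] For $k<b_\ell$, we have $g_{\ell,k}\in V_{i(\ell)+k+1}$ and
 $\dist(g_{\ell,k},V_{i(\ell)+k})=\theta_{\ell,k}$.
\item[(iv)] $\sum_{k<b}\dist(g_{\ell,k},Y)^2\le b\,\sigma(Y)^2$ for every
 finite-dimensional $Y\subset X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm of an operator on $\R^b$ dominates the norms of its columns. Applied to
$E_\ell$, this and \eqref{eq:B1} give (i). Applied to
$(I-P_{V_{i(\ell)+k}})F_\ell$, which has norm $\theta_{\ell,k}$, it gives (ii).
Part (iii) follows from
$g_{\ell,k}-\theta_{\ell,k}\varphi_{\ell,k}\in U_\ell$. The sum in (iv) is the
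squared Hilbert--Schmidt norm of $(I-P_Y)F_\ell$, which equals
$\sum_{f\in\cB_\ell}\dist(f,Y)^2$.
\end{proof}

\subsection{A batch greedy algorithm with sampling}
Now let $\cF$ be a finite training set and let $\eps>0$ be a tolerance.
Algorithm \ref{alg:samp} keeps a set $\cA_\ell$ of \emph{active} elements. The
test in line \ref{line:test} involves only computed snapshots and is a
by-product of orthogonalization. The surrogate is updated once per iteration.

\begin{algorithm}[H]
\caption{Batch greedy with sampling}\label{alg:samp}
\begin{algorithmic}[1]
\State $\ell:=0$, $V:=U_0$, $\cA_0:=\{f\in\cF:r_{U_0}(f)>\eps\}$
\While{$\cA_\ell\neq\emptyset$}
 \State Draw $b$ elements independently and uniformly from $\cA_\ell$.
 \State Compute these snapshots in parallel.
 \For{each drawn $f$, in the order of drawing}
  \State \textbf{if} $\dist(f,V)>\gamma\eps$ \textbf{then}
   $V:=V+\spann\{f\}$ \Comment{accept $f$}\label{line:test}
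 \EndFor
 \State $U_{\ell+1}:=V$, \ $\cA_{\ell+1}:=\{f\in\cA_\ell:r_V(f)>\eps\}$,
  \ $\ell:=\ell+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Error analysis}\label{Sec:Analysis}

We call a finite sequence in $X$ \emph{$\tau$-independent} if each member has
distance at least $\tau$ from the span of its predecessors. We set
$A:=(2\ee)^{\alpha+1/2}$. The notation $x\lesssim y$ means $x\le C_\alpha y$,
where $C_\alpha$ depends only on $\alpha$. Our basic tool is a variant of the
volume estimates in \cite{DPW,LS,Gilles}.

\begin{lemma}\label{La:vol}
Let $h_1,\dots,h_p\in X$ be $\tau$-independent, let $w,\delta\ge0$, and assume
\[
 \sum_{j=1}^p\dist(h_j,Y)^2\le p\,(w\,\sigma(Y)+\delta)^2
 \quad\text{for every finite-dimensional }Y\subset X.
\]
\begin{enumerate}
\item[(i)] If \eqref{eq:W} holds, then $\tau\le A(wp^{-\alpha}+\delta)$.
\item[(ii)] If $\delta=0$, then $\tau\le w\sqrt p\,(d_0\cdots d_{p-1})^{1/p}$, and
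 $\tau\le w\sqrt2\,d_0^{m/p}d_m^{1-m/p}$ for $1\le m<p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_p$ be the singular values of the operator with columns
$h_j$. By Gram--Schmidt orthogonalization, $\tau^p\le s_1\cdots s_p$. By the
Eckart--Young theorem, $\sum_{j>m}s_j^2\le\sum_j\dist(h_j,Y)^2$ if $\dim Y\le m$.
Hence
\begin{equation}\label{eq:tail}
 \sum_{j>m}s_j^2\le p\,(wd_m+\delta)^2,\qquad0\le m<p.
\end{equation}
(i) Given $j$, take $m=\lfloor j/2\rfloor$. Both $j-m$ and $m+1$ are at least
$j/2$, so
\[
 s_j\le(2p/j)^{1/2}\bigl(w(2/j)^\alpha+\delta\bigr)
 \le(2p/j)^{\alpha+1/2}(wp^{-\alpha}+\delta).
\]
Multiply these bounds and use $p!\ge(p/\ee)^p$.

(ii) The first bound follows from $s_{m+1}\le w\sqrt p\,d_m$. For the second, we
argue as in \cite{DPW}. By \eqref{eq:tail} and the inequality of the arithmetic
and geometric means,
\[
 \tau^{2p}\le\Bigl(\frac{pw^2d_0^2}{m}\Bigr)^m
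 \Bigl(\frac{pw^2d_m^2}{p-m}\Bigr)^{p-m}.
\]
It remains to use $x^{-x}(1-x)^{x-1}\le2$ for $x=m/p$.
\end{proof}

Taking $w=1$ and $\delta=0$, we see that under \eqref{eq:W}
\begin{equation}\label{eq:length}
 \text{every $\tau$-independent sequence in $\cF$ has length at most }
 (A/\tau)^{1/\alpha}.
\end{equation}

\subsection{POD version}
The next lemma says that a batch with large residuals and a small leading
singular value contains many independent elements.

\begin{lemma}\label{La:pivot}
Let $\tau>0$, and let $E:\R^b\to X$ have norm at most $t$ and columns $y_k$ with
$\|y_k\|^2\ge\frac34\tau^2$. Then the columns contain a $(\tau/2)$-independent
sequence of length at least $\max\{1,b\tau^2/(2t^2)\}$.
\end{lemma}
\begin{proof}
Suppose that $j\le b\tau^2/(2t^2)$ columns have been selected, and let $Z$ be
their span. Since $P_ZE$ has rank at most $j$ and norm at most $t$,
\[
 \sum_k\dist(y_k,Z)^2\ge\tfrac34b\tau^2-jt^2\ge\tfrac14b\tau^2 .
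\]
Hence some column has distance at least $\tau/2$ from $Z$ and can be selected
next. Starting from $j=0$, we obtain $\lfloor b\tau^2/(2t^2)\rfloor+1$ columns.
\end{proof}

To state the main estimate, we write $\Kp=\Lambda\beta^\alpha$ with
\begin{equation}\label{eq:Lb}
 \Lambda:=\max\{1,\lambda\sqrt b\},\qquad
 \beta:=\min\{b,\lambda^{-2/(2\alpha+1)}\}.
\end{equation}

\begin{theorem}\label{th:pod}
Assume \eqref{eq:W}. For Algorithm \ref{alg:pod} with $b\in\N$,
$\lambda\in[0,1]$ and $\gamma\in(0,1]$, we have for all $n,\ell\ge1$
\[
 \sigma_n\le C_\alpha\gamma^{-1}\Kp\,n^{-\alpha},\qquad
 \sigma(U_\ell)\le C_\alpha\gamma^{-1}\Lambda\,\ell^{-\alpha}.
\]
\end{theorem}
\begin{proof}
Fix $n\ge1$ with $\sigma_n>0$ and write $n=i(L)+k$ with $0\le k<b_L$. Set
\[
 \tau:=\gamma\sigma_n\le1,\qquad N:=\tau^{-1/\alpha}\ge1,\qquad
 Q:=\Lambda^{1/\alpha}N,\qquad\eta:=\frac1{4A}\le\frac14 .
\]
We have to show $n\lesssim\beta Q$ and $L\lesssim Q$. The second bound, applied
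with $n=i(\ell)$, gives the estimate for $\sigma(U_\ell)$. We split the
iterations $\ell<L$ into
\[
 \cI:=\{\ell<L:\lambda t_\ell\le\eta\tau\},\qquad
 \cJ:=\{\ell<L:\lambda t_\ell>\eta\tau\}.
\]

\emph{Step 1: Iterations in $\cI$.} Let $\ell\in\cI$. By Lemma \ref{La:pod}(ii),
\begin{equation}\label{eq:captured}
 \dist(f,U_{\ell+1})\le\eta\tau<\sigma_n\qquad\text{for all }f\in\cB_\ell .
\end{equation}
We claim that $\dist(f,U_\ell)\ge\tau$ for all $f\in\cB_\ell$. Otherwise,
\eqref{eq:B2} gives $\dist(g,U_\ell)<\sigma_n$ for all $g\notin\cB_\ell$.
Together with \eqref{eq:captured} and $U_{\ell+1}\subset V_n$, this contradicts
the definition of $\sigma_n$.

The operator $P_{U_{\ell+1}}E_\ell$ has norm at most $t_\ell$. Its columns are
$P_{U_{\ell+1}}f-P_{U_\ell}f$, $f\in\cB_\ell$, with squared norms
\[
 \dist(f,U_\ell)^2-\dist(f,U_{\ell+1})^2\ge\tfrac34\tau^2 .
\]
Lemma \ref{La:pivot} selects at least $\max\{1,b\tau^2/(2t_\ell^2)\}$ of them.
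For each selected column we record the vector $h=P_{U_{\ell+1}}f$, and we list
these vectors for all $\ell\in\cI$ in order. Let $p$ be the length of the list.

The list is $(\tau/2)$-independent, because the vectors from earlier iterations
lie in $U_\ell$ and the selected columns are the components of the new vectors
orthogonal to $U_\ell$. By \eqref{eq:captured}, each vector satisfies
$\dist(h,Y)\le\sigma(Y)+\eta\tau$. If $p\ge1$, Lemma \ref{La:vol}(i) yields
$\tau/2\le Ap^{-\alpha}+\tau/4$. Thus $p\lesssim N$, and
\[
 |\cI|\le p\lesssim N,\qquad
 \sum_{\ell\in\cI}\frac b{t_\ell^2}\le\frac{2p}{\tau^2}\lesssim N^{2\alpha+1}.
\]

\emph{Step 2: Iterations in $\cJ$.} Suppose $\cJ\ne\emptyset$, so that
$\lambda>0$. By Lemma \ref{La:pod}(iii) and (iv), the vectors $g_{\ell,0}$,
$\ell\in\cJ$, are $(\eta\tau/\lambda)$-independent and satisfy the assumption of
Lemma \ref{La:vol} with $w=\sqrt b$, $\delta=0$. Hence
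$\eta\tau/\lambda\le A\sqrt b\,|\cJ|^{-\alpha}$, which gives
\[
 |\cJ|\lesssim Q,\qquad
 \sum_{\ell\in\cJ}\frac b{t_\ell^2}\le|\cJ|\,\frac{b\lambda^2}{\eta^2\tau^2}
 \lesssim Q^{2\alpha+1}.
\]
Combining both steps, we obtain
\begin{equation}\label{eq:LS}
 L\lesssim Q,\qquad S:=\sum_{\ell<L}\frac b{t_\ell^2}\lesssim Q^{2\alpha+1}.
\end{equation}

\emph{Step 3: The dimension of $U_L$.} Suppose $L\ge1$ and $\lambda>0$. We
normalize each batch by its own leading singular value and consider the $i(L)$
vectors $g_{\ell,j}/t_\ell$, $\ell<L$, $j<b_\ell$. By Lemma \ref{La:pod}(iii) and
(iv), they are $\lambda$-independent, and their squared distances from $Y$ sum
to at most $S\sigma(Y)^2$. Lemma \ref{La:vol}(i) with $w=\sqrt{S/i(L)}$ gives
$\lambda\le A\sqrt S\,i(L)^{-\alpha-1/2}$. By \eqref{eq:LS},
$i(L)\lesssim\lambda^{-2/(2\alpha+1)}Q$. Since also $i(L)\le bL\lesssim bQ$ for
all $L$ and $\lambda$, we conclude that $i(L)\lesssim\beta Q$.

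\emph{Step 4: The incomplete iteration.} It remains to show $k\lesssim\beta Q$
when $k\ge1$. The vectors $g_{L,0},\dots,g_{L,k-1}$ are
$\theta_{L,k}$-independent. Lemma \ref{La:vol}(i) with $w=\sqrt{b/k}$ yields
\begin{equation}\label{eq:k}
 k^{2\alpha+1}\le A^2b/\theta_{L,k}^2 .
\end{equation}

\emph{Case 1:} $\dist(f,U_L)\ge\tau$ for all $f\in\cB_L$. Lemma \ref{La:pivot},
applied to $E_L$, provides a $(\tau/2)$-independent sequence of at least
$b\tau^2/(2t_L^2)$ snapshots. By \eqref{eq:length},
$b/t_L^2\lesssim N^{2\alpha+1}$. As $k<b_L$, we have
$\theta_{L,k}\ge\lambda t_L$, and \eqref{eq:k} gives
$k\lesssim\lambda^{-2/(2\alpha+1)}N$. Since $k<b\le bN$, it follows that
$k\lesssim\beta N\le\beta Q$.

\emph{Case 2:} $\dist(f,U_L)<\tau$ for some $f\in\cB_L$. By \eqref{eq:B2}, every
$g\notin\cB_L$ has $\dist(g,V_n)<\sigma_n$. Thus $\sigma_n$ is attained in
$\cB_L$, and Lemma \ref{La:pod}(ii) gives $\theta_{L,k}\ge\sigma_n\ge\tau$. Now
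\eqref{eq:k} and $N\ge1$ imply $k\lesssim b^{1/(2\alpha+1)}N$. Finally,
$b^{1/(2\alpha+1)}$ is at most $b$, and it is at most
$\Lambda^{1/\alpha}\lambda^{-2/(2\alpha+1)}$ because
$b\le\Lambda^2\lambda^{-2}$. Hence $k\lesssim\beta Q$ in this case as well.
\end{proof}

\begin{remark}
The constant has three regimes:
\[
 \Kp=\begin{cases}
 b^\alpha,&0\le\lambda\le b^{-\alpha-1/2},\\
 \lambda^{-2\alpha/(2\alpha+1)},&b^{-\alpha-1/2}\le\lambda\le b^{-1/2},\\
 \sqrt b\,\lambda^{1/(2\alpha+1)},&b^{-1/2}\le\lambda\le1 .
 \end{cases}
\]
Its minimum $b^{\alpha/(2\alpha+1)}$ is attained at $\lambda=b^{-1/2}$, for
every $\alpha$.\hfill$\diamond$
\end{remark}

The other two parts of \cite[Thm.~3.4]{RUV} concern arbitrary and exponentially
decaying widths. Lemma \ref{La:vol} improves them as well. We do not claim that
the following bounds are sharp.

\begin{corollary}\label{cor:general}
Consider Algorithm \ref{alg:pod} with $\lambda\in(0,1]$ and any batches
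satisfying \eqref{eq:B1}.
\begin{enumerate}
\item[(i)] If $d_0\le1$, then
 $\sigma_n\le\sqrt{2b}\,(\lambda\gamma)^{-1}d_m^{1-m/n}$ for $1\le m<n$.
\item[(ii)] If \eqref{eq:W} holds, then
 $\sigma_n\le A\sqrt b\,(\lambda\gamma)^{-1}n^{-\alpha}$ for $n\ge1$.
\item[(iii)] If $d_m\le C_0\ee^{-c_0m^\alpha}$ for $m\in\N_0$, with $c_0>0$, then
 for $n\ge1$
 \[
  \sigma_n\le\frac{C_0\sqrt{bn}}{\lambda\gamma}\,
  \exp\Bigl(-\frac{c_0}{1+\alpha}\,\frac{(n-1)^{1+\alpha}}n\Bigr).
 \]
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma \ref{La:pod} uses only \eqref{eq:B1}. It shows that the first $n$ of the
vectors $g_{\ell,k}$, $k<b_\ell$, are $(\lambda\gamma\sigma_n)$-independent and
satisfy the assumption of Lemma \ref{La:vol} with $w=\sqrt b$, $\delta=0$. For
(iii), use $\sum_{m<n}m^\alpha\ge(n-1)^{1+\alpha}/(1+\alpha)$.
\end{proof}

Here $\sqrt b$ replaces the factor $b^{(n+m)/(2n)}$ of \cite{RUV}, and any
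constant below $c_0/(1+\alpha)$ replaces $2^{-1-2\alpha}c_0$ in the exponent.
For $b=\alpha=1$, part (iii) corresponds to \cite[Cor.~2.5]{Gilles}.

\subsection{Bulk criterion version}
In this version the basis functions are snapshots, and \eqref{eq:length} applies
directly.

\begin{theorem}\label{th:bulk}
Assume \eqref{eq:W}. For Algorithm \ref{alg:bulk} with $b\in\N$,
$\lambda\in[0,1]$ and $\gamma\in(0,1]$, we have for all $n,\ell\ge1$
\[
 \sigma_n\le A\gamma^{-1}\Kb\,n^{-\alpha},\qquad
 \sigma(U_\ell)\le A\gamma^{-1}\ell^{-\alpha}.
\]
\end{theorem}
\begin{proof}
A snapshot $f$ that is added to $V$ satisfies
$\dist(f,V)\ge\gamma r_V(f)\ge\lambda\gamma\sigma(V)$. If it is the first one of
its iteration, the factor $\lambda$ can be omitted. Thus the first $n$ added
snapshots are $(\lambda\gamma\sigma_n)$-independent, and they contain a
$(\gamma\sigma_n)$-independent subsequence of length at least $n/b$. Likewise,
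the first snapshots of the iterations $0,\dots,\ell-1$ are
$(\gamma\sigma(U_\ell))$-independent. Apply \eqref{eq:length} to these three
sequences.
\end{proof}

\subsection{Sharpness}
None of the four estimates above can be improved in its dependence on $b$,
$\lambda$ or $\gamma$.

\begin{theorem}\label{th:sharp}
Let $\dim X=\infty$. For each $\alpha>0$ there is $c_\alpha>0$ with the following
property. Fix $b\in\N$, $\lambda\in[0,1]$, $\gamma\in(0,1]$ and one of the four
estimates in Theorems \ref{th:pod} and \ref{th:bulk}. For every sufficiently
large $n$, respectively $\ell$, there are a finite set $\cF$ with \eqref{eq:W}
and a surrogate with \eqref{eq:surr} for which the left-hand side of this
estimate is at least $c_\alpha$ times its right-hand side.
\end{theorem}
\begin{proof}
For the POD version, let $\Lambda$ and $\beta$ be as in \eqref{eq:Lb}. For the
bulk version, we redefine them as $\Lambda:=1$ and
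$\beta:=\max\{1,\min\{b,(2\lambda)^{-1/\alpha}\}\}$, so that
$\beta^\alpha\ge\Kb/2$. Let $L\ge b+1$, set $a:=\frac13(3L)^{-\alpha}$, and fix
numbers $2a\ge a_0>\dots>a_{L-1}\ge a$. The set $\cF$ consists of a vector $f_*$
with $\|f_*\|=a\Lambda/(3\gamma)$ and the vectors
\[
 f_{\ell,k}:=a_\ell(u_\ell+y_{\ell,k})+z_k,\qquad0\le\ell<L,\quad0\le k<b,
\]
where $\|u_\ell\|=1$, $y_{\ell,k}\in Y_\ell$ and $z_k\in Z$. The lines through
$f_*$ and the $u_\ell$, the spaces $Y_\ell$, and $Z$ are mutually orthogonal. In
both constructions below, the norms of $y_{\ell,k}$ and $z_k$ do not depend on
the indices, and
\begin{equation}\label{eq:design}
\begin{gathered}
 \dim Y_\ell=q\le\beta,\qquad\dim Z\le b,\qquad\|y_{\ell,k}\|\le\beta^{-\alpha},\\
 \|z_k\|\le a\Lambda/2,\qquad\|f_{\ell,k}\|\ge a\Lambda/\sqrt8 .
\end{gathered}
\end{equation}
The surrogate is $r_V(f_{\ell,k}):=\dist(f_{\ell,k},V)/\gamma$ and
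$r_V(f_*):=\dist(f_*,V)$.

\emph{Step 1: The widths.} For $m\le b$ and large $L$, we have
$d_m\le d_0\le3a\Lambda/\gamma\le(b+1)^{-\alpha}$. For $b<m\le b+L$, the space
$Z+\spann\{f_*\}$ shows that $d_m\le3a=(3L)^{-\alpha}$, while $m+1\le2L$. For
$b+L<m\le b+L+qL$, we add all $u_\ell$ to this space and obtain
$d_m\le2a\beta^{-\alpha}\le(3\beta L)^{-\alpha}$, while $m+1\le3\beta L$. For
larger $m$, $d_m=0$. Hence \eqref{eq:W} holds.

\emph{Step 2: The batches.} Let $\ell<L$ and suppose that
\begin{equation}\label{eq:ind}
 U_\ell\subset\bigoplus_{j<\ell}(\spann\{u_j\}+Y_j),\qquad
 \dist(f_{j,k},U_\ell)=\|z_k\|\quad\text{for }j<\ell .
\end{equation}
This is true for $\ell=0$. The vectors $f_{j,k}$ with $j\ge\ell$ are orthogonal
to $U_\ell$. Their norms exceed $\|z_k\|$, do not depend on $k$, and decrease
strictly in $j$. Moreover, $r_{U_\ell}(f_*)<r_{U_\ell}(f_{\ell,k})$ by
\eqref{eq:design}. Therefore $\cB_\ell=\{f_{\ell,k}:0\le k<b\}$ and
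$E_\ell=F_\ell$. We now specify the vectors so that \eqref{eq:ind} persists and
$b_\ell\ge\beta/5$.

\emph{Step 3: POD version.} Let $q:=2\lfloor(\beta-1)/4\rfloor$. Then
$q\le(b-1)/2$ and $q+1\ge\beta/5$. In $\R^b$, with standard basis $\mathbf e_k$,
let $\Pi_0$ be the orthogonal projector onto the constant vectors, and let
$\Pi_1$ be the one onto the span of $(\cos(2\pi jk/b))_k$ and
$(\sin(2\pi jk/b))_k$, $1\le j\le q/2$. Set $\Pi_2:=I-\Pi_0-\Pi_1$. These
mutually orthogonal projectors have the constant diagonals $1/b$, $q/b$ and
$(b-1-q)/b$. Let $\iota_\ell$ and $\iota$ be isometries from the ranges of
$\Pi_1$ and $\Pi_2$ onto $Y_\ell$ and $Z$. With
$\nu:=\beta^{-\alpha-1/2}\in[\lambda,1]$, we define
\[
 y_{\ell,k}:=\nu\sqrt b\,\iota_\ell\Pi_1\mathbf e_k,\qquad
 z_k:=\tfrac12a\lambda\sqrt b\,\iota\,\Pi_2\mathbf e_k .
\]
Then $\|y_{\ell,k}\|^2=\nu^2q$ and $\|z_k\|^2=a^2\lambda^2(b-1-q)/4$. In
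particular $\|f_{\ell,k}\|^2\ge a^2(1+\lambda^2(b-1)/8)$, and \eqref{eq:design}
follows. Furthermore,
\[
 F_\ell^*F_\ell=b\,\bigl(a_\ell^2\Pi_0+a_\ell^2\nu^2\Pi_1
 +\tfrac14a^2\lambda^2\Pi_2\bigr).
\]
Thus $t_\ell=a_\ell\sqrt b$. The POD keeps the modes belonging to $\Pi_0$ and
$\Pi_1$ and discards those belonging to $\Pi_2$. Hence
$U_{\ell+1}=U_\ell+\spann\{u_\ell\}+Y_\ell$ and $b_\ell=q+1$.

\emph{Step 4: Bulk version.} Let $q:=\lfloor\beta\rfloor$ and $Z:=\{0\}$. Let
$\beta^\alpha y_{\ell,k}$, $0\le k<b$, run through an orthonormal basis of
$Y_\ell$, using each basis vector at least once. Then \eqref{eq:design} holds.
During iteration $\ell$, we have $\max_\cF r_V\le\sqrt2a_\ell/\gamma$. A vector
of the batch that differs from those already added has
$r_V\ge a_\ell\beta^{-\alpha}/\gamma$. If $q\ge2$, then
$\beta^{-\alpha}\ge2\lambda$, so this vector meets the bulk criterion. As the
first vector is always added, $U_{\ell+1}=U_\ell+\spann\cB_\ell$ and
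$b_\ell=q\ge\beta/2$ for every $q\ge1$.

\emph{Step 5: The error.} In both versions, $f_*$ is orthogonal to $U_L$, so
\[
 \sigma(U_L)\ge\|f_*\|=\tfrac19\gamma^{-1}\Lambda(3L)^{-\alpha},\qquad
 \dim U_L\ge\beta L/5 .
\]
This proves the claims in terms of the iteration number. Given a large $n$, take
$L:=\lceil5n/\beta\rceil\le6n/\beta$. Then
$\sigma_n\ge\sigma(U_L)\ge\frac19\gamma^{-1}\Lambda\beta^\alpha(18n)^{-\alpha}$.
\end{proof}

\begin{remark}
For $\gamma=1$, the surrogate in these examples is the exact error. Repeated
vectors are not essential. For the POD version with $\lambda>0$, the operator
$F_\ell$ is injective, so none occur. In the other cases, multiplying the
$f_{\ell,k}$ by distinct factors slightly below $1$ removes them without
changing $U_0,\dots,U_L$.\hfill$\diamond$
\end{remark}

\section{The number of iterations}\label{Sec:Iter}

By Theorem \ref{th:sharp}, larger batches do not improve the worst-case error of
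Algorithms \ref{alg:bulk} and \ref{alg:pod} after $\ell$ iterations. We now show
that they do so for Algorithm \ref{alg:samp}. Throughout this section, $\cF$ has
$M\ge2$ labeled elements and $\Psi$ is given by \eqref{eq:Psi}.

\subsection{Sampling version}
The analysis rests on an alternative: in each iteration, either many draws are
likely to be accepted or the active set shrinks considerably.

\begin{theorem}\label{th:samp}
Let $N\ge1$ bound the lengths of all $(\gamma\eps)$-independent sequences in
$\cF$. Algorithm \ref{alg:samp} stops after $T$ iterations with a space of
dimension $n$, where always $T\le n\le N$ and $\sigma(U_T)\le\eps$. Moreover:
\begin{enumerate}
\item[(i)] $\E\,T\le\E\,n/b+1+\ln M$.
\item[(ii)] $\E\,T\le2\Psi(N)$.
\item[(iii)] For $\delta\in(0,1)$, we have
 $T\le2(N+\ln\delta^{-1})/b+1+\ln M$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
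By \eqref{eq:surr}, every $f\in\cA_\ell$ has $\dist(f,U_\ell)>\gamma\eps$. Hence
the first draw of each iteration is accepted. The accepted snapshots are
$(\gamma\eps)$-independent, so $T\le n\le N$. An element that becomes inactive
has distance at most $\eps$ from the current space, and thus from $U_T$.

Number all draws consecutively. There are at most $bN$ of them. Let $\xi_j$ be
the indicator that draw $j$ is accepted, and let $p_j$ be the conditional
probability of this event given the earlier draws. Both are set to zero after
termination. With $\Sigma:=\sum_jp_j$, we have $\E\,\Sigma=\E\sum_j\xi_j=\E\,n$.

If draw $j$ belongs to iteration $\ell$, then $p_j$ is the fraction of elements
of $\cA_\ell$ whose distance from the current space $V$ exceeds $\gamma\eps$.
Since $V\subset U_{\ell+1}$, all elements of $\cA_{\ell+1}$ are among them.
Therefore, for every outcome,
\[
 p_j\ge q_\ell:=|\cA_{\ell+1}|/|\cA_\ell| .
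\]
If $T\ge1$, then $q_0\cdots q_{T-2}=|\cA_{T-1}|/|\cA_0|\ge1/M$. For $x\ge1$, we
sum the inequality $xq_\ell\ge1+\ln x+\ln q_\ell$ over $\ell\le T-2$ and obtain
$x\Sigma/b\ge(T-1)(1+\ln x)-\ln M$. Thus
\begin{equation}\label{eq:path}
 T\le1+\frac{x\Sigma/b+\ln M}{1+\ln x},
\end{equation}
which also holds for $T=0$.

Taking expectations with $x=1$ proves (i). The choice $x=1+b\ln M/N$ gives
\[
 \E\,T\le1+\frac{N/b+2\ln M}{\ln(\ee+b\ln M/N)},
\]
which together with $T\le N$ proves (ii). For (iii), the conditional expectation
of $\ee^{-\xi_j}$ is $1-(1-\ee^{-1})p_j\le\ee^{-p_j/2}$. Successive conditioning
yields $\E\,\ee^{\Sigma/2-n}\le1$. By Markov's inequality and $n\le N$, we have
$\Sigma\le2(N+\ln\delta^{-1})$ with probability at least $1-\delta$. Insert this
into \eqref{eq:path} with $x=1$.
\end{proof}

Part (i) needs no assumption on the widths. It says that, on average, at most
$b(1+\ln M)$ of the $bT$ drawn snapshots are wasted. For algebraic decay we
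obtain the following rate.

\begin{corollary}\label{cor:speedup}
Assume \eqref{eq:W} and let $\ell\ge2(1+\ln M)$. With the tolerance
$\eps=2^\alpha A\gamma^{-1}(b\ell)^{-\alpha}$, Algorithm \ref{alg:samp} satisfies
\[
 \sigma(U_T)\le2^\alpha A\gamma^{-1}(b\ell)^{-\alpha},\qquad
 \dim U_T\le b\ell/2,\qquad\E\,T\le\ell .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:length}, Theorem \ref{th:samp} applies with $N=b\ell/2$.
\end{proof}

\begin{remark}
(a) A tolerance need not be fixed in advance. Assume \eqref{eq:W} and run the
algorithm with $\eps=2^{-j}$, $j=1,2,\dots$, each time starting from the
previous space and from the whole training set. Every accepted snapshot then
satisfies $\dist(f,V)\ge\gamma\sigma(V)/2$. By \eqref{eq:length},
$\sigma_n\le2A\gamma^{-1}n^{-\alpha}$ for all $n$, independently of $b$. The
proof of Theorem \ref{th:samp}(i) works for any initial space. Hence the first
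$j$ runs take at most $(2^jA/\gamma)^{1/\alpha}/b+j(1+\ln M)$ iterations on
average.

(b) If the training snapshots form an $\eps$-net of a larger solution set, the
error on that set is at most $2\eps$. For a Lipschitz solution map on $[0,1]^P$,
a uniform grid with $\ln M=O(P\ln\eps^{-1})$ suffices as $\eps\to0$.
\hfill$\diamond$
\end{remark}

\subsection{Can the batch be chosen better?}
We compare Algorithm \ref{alg:samp} with all \emph{batch methods} of the
following kind. The method knows the $M$ labels and the numbers $\alpha$, $b$,
$\gamma$, $\eps$. In each iteration it requests the snapshots of at most $b$
labels. Between iterations, it may process the snapshots received so far in any
way, and it may evaluate $r_V$ at all labels for any subspace $V$ of their span.
It may also use random numbers, but it has no other access to $\cF$. Let $T$ be
the number of iterations after which the span of the received snapshots first
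has error at most $\eps$. Algorithms \ref{alg:bulk}--\ref{alg:samp} are batch
methods. An \emph{instance} is a set $\cF$ with $M$ labeled elements and
\eqref{eq:W}, together with a surrogate satisfying \eqref{eq:surr}.

\begin{theorem}\label{th:lower}
Let $\eps\in(0,1)$, $N:=\lceil(\gamma\eps)^{-1/\alpha}\rceil-1$ and
$\dim X\ge N$.
\begin{enumerate}
\item[(i)] If $M\ge bN$, then for every deterministic batch method there is an
 instance with $T\ge N$.
\item[(ii)] If $M\ge N^2$, then for every batch method there is an instance with
 $\E\,T\ge\Psi(N)/129$.
\item[(iii)] Algorithm \ref{alg:samp} stops after an expected number of at most
 $4A^{1/\alpha}\Psi(N)$ iterations on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $N\ge1$ and $s:=\min\{1,\gamma^{-1}N^{-\alpha}\}>\eps$. Let
$v_1,\dots,v_N$ be orthogonal, with $\|v_j\|=\gamma s$ for $j<N$ and
$\|v_N\|=s$. In our instances, each label carries one of these vectors or zero,
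and $v_N$ occurs. Then $d_0\le1$, $d_m\le\gamma s\le N^{-\alpha}$ for
$1\le m<N$, and $d_m=0$ for $m\ge N$. Thus \eqref{eq:W} holds. The surrogate is
$\dist(\cdot,V)$ for $v_N$ and $\dist(\cdot,V)/\gamma$ for all other vectors.

We call $v_j$ \emph{found} once a label carrying it has been requested. All
vectors $v_j$ that have not been found have the same surrogate value $s$ for
every admissible $V$. The error exceeds $\eps$ until $v_N$ is found. In
particular, $T\ge1$.

\textbf{(i)} For $j=1,\dots,N-1$, assign $v_j$ to all labels that are requested
for the first time in the $j$-th iteration. Assign $v_N$ to the remaining
labels, which exist because $M>b(N-1)$. This is consistent with reporting the
surrogate value $s$ for all labels not yet assigned. Hence $T\ge N$.

\textbf{(ii)} Define
\[
 R_0:=\frac{\ln M}{\ln(\ee+b\ln M/N)},\qquad
 k:=\min\{b,\lceil2N/R_0\rceil\},\qquad w:=\lceil b/k\rceil ,
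\]
and the multiplicities $m_j:=w^{\lfloor(N-j)/k\rfloor}$, $1\le j\le N$. We claim
that $w^{N/k}\le\sqrt M$. This is clear if $k=b$. Otherwise,
$N/k\le R_0/2\le\frac12\ln M$, so that $w\le1+b/k\le\ee+b\ln M/N$, and the claim
follows from the definition of $R_0$. Consequently,
$\sum_jm_j\le N\sqrt M\le M$.

We distribute the vectors $v_j$ with multiplicities $m_j$ uniformly at random
over the first $\sum_jm_j$ labels. The other labels carry zero. We may tell the
method this rule and, after each iteration, all labels of the vectors found so
far. The surrogate then provides no further information. Conditionally on the
past and on the random numbers of the method, the assignment on the remaining
labels is still uniform.

Consider one iteration. Let $D\ne\emptyset$ be the set of indices not found
before it, and let $m(D):=\sum_{j\in D}m_j$. A requested label that has not been
revealed carries $v_j$, $j\in D$, with probability $m_j/m(D)$. Let $D'$ be
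obtained from $D$ by deleting its $k$ smallest indices, with $D'=\emptyset$ if
$|D|\le k$. The $m_j$ are non-increasing and $m_{j+k}=m_j/w$. Comparing each
element of $D'$ with the element $k$ places before it in $D$, we get
\begin{equation}\label{eq:mass}
 m(D')\le m(D)/w .
\end{equation}
Hence the expected number of vectors newly found in this iteration is at most
$k+b/w\le2k$. If, in addition, $k\le N/4$ and $|D|\ge N/2$, then \eqref{eq:mass}
gives $m(D)\ge w|D'|\ge wN/4$. Since $m_N=1$, the probability of finding $v_N$
in this iteration is then at most $4b/(wN)\le4k/N$.

Let $R\in\N_0$ and $k\le N/4$. By Markov's inequality, the probability that more
than $N/2$ vectors are found within $R$ iterations is at most $4kR/N$. The
probability that $v_N$ is found in one of these iterations starting with
$|D|\ge N/2$ is also at most $4kR/N$. Thus $\Prob(T\le R)\le8kR/N$. For $k>N/4$
this bound is trivial. Summing over $R$ gives
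\[
 \E\,T\ge\sum_{R\ge0}\max\{0,1-8kR/N\}\ge\frac N{16k}.
\]
Since $\lceil x\rceil\le2\max\{1,x\}$ for $x>0$,
\[
 \frac Nk\ge\max\Bigl\{\frac Nb,\ \frac14\min\{N,R_0\}\Bigr\}
 \ge\frac18\min\Bigl\{N,\ \frac Nb+R_0\Bigr\}\ge\frac{\Psi(N)-1}8 .
\]
Together with $T\ge1$, this yields $129\,\E\,T\ge\Psi(N)$. The expectation
includes the random assignment, so the same bound holds for at least one fixed
assignment.

\textbf{(iii)} We have $(\gamma\eps)^{-1/\alpha}\le N+1\le2N$. By
\eqref{eq:length}, Theorem \ref{th:samp}(ii) applies with $CN$ in place of $N$,
where $C:=2A^{1/\alpha}$. Finally, $\Psi(CN)\le C\Psi(N)$, because
$\ln(\ee+y)\le\ln(\ee+y/C)+\ln C\le C\ln(\ee+y/C)$ for $y\ge0$.
\end{proof}

\begin{remark}
In \cite[\S3.4]{RUV}, it is suggested to combine the maximizer of the surrogate
with $b-1$ random samples. If these are drawn uniformly from the whole training
set, the worst case does not improve. Let $\gamma=1$ and $M\ge bN$, and let each
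$v_j$ above occur once, all other snapshots being zero. All $N$ vectors must be
found, and an iteration finds at most two on average. Hence $\E\,T\ge N/2$. The
restriction to the active set is therefore essential.\hfill$\diamond$
\end{remark}

\subsection{Discussion}
For algebraically decaying widths, the worst-case price of a batch in the
algorithms of \cite{RUV} is given by \eqref{eq:K}, and the POD constant is
smallest for $\lambda=b^{-1/2}$. Sampling from the active set avoids this price.
As long as $b(1+\ln M)\le N$, it also reduces the worst-case expected number of
iterations from order $N$ to order $N/b$.

These are worst-case statements, and we have not tried to optimize the constants
depending on $\alpha$. They count dimensions and rounds of snapshot
computations, not wall-clock time, and we report no numerical experiments.
Theorem \ref{th:lower} does not cover methods that exploit further structure of
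the underlying equation.

\end{document}
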